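\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xt}{\tilde{x}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfinv}{erfinv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the partial $\ell_1$ thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic \cite{Sto13} determined how many random linear equations are needed to recover a sparse vector by $\ell_1$ optimization when part of its support is known, or is hidden in a known larger set. We give a short, self-contained proof of both thresholds. It covers success and failure, each with an exponentially small exceptional probability. A conditioning argument shows that the probability of failure is, within a factor of two, a tail probability for the number of Gaussian coordinates that survive soft thresholding. Two sums of independent variables control that number. The tools are Lagrange multipliers, rotational invariance and the scalar Chernoff bound. No Gaussian comparison inequality, concentration theorem for Lipschitz functions, or formula of integral geometry is assumed. The weak threshold of standard $\ell_1$ optimization is a special case.

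\vspace*{0.2in}\noindent{\bf Index Terms: Compressed sensing; partially known support; $\ell_1$ optimization; weak thresholds.}

\section{Introduction}\label{sec:intro}

Let $A$ be a real $m\times n$ matrix with $m\le n$, and let $\xt\in\R^n$ have support $K$ of size $k$. The problem is to find $\xt$ from $A$ and $y=A\xt$. We work in the linear regime $m=\alpha n$, $k=\beta n$, with $\alpha,\beta\in(0,1]$ fixed and $n$ large. An event has \emph{overwhelming probability} if its complement has probability at most $e^{-cn}$ for some $c>0$ and all large $n$.

The standard recovery method is the linear program
\begin{equation}\label{eq:l1}
\min\ \|x\|_1\quad\text{subject to}\quad Ax=y.
\end{equation}
It recovers vectors of linear sparsity from random equations \cite{CRT,DonCS}. When the support and signs of $\xt$ are fixed in advance, the boundary between success and failure is called the \emph{weak threshold}. Donoho \cite{DonPol} computed it from the angles of the cross-polytope. Stojnic \cite{Sto09,StoUp} obtained it from Gordon's inequalities for Gaussian processes \cite{Gor}, which Rudelson and Vershynin \cite{RV} had brought into the subject. In Stojnic's form, the critical value $\alpha_w$ of $\alpha$ is given as follows.

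\medskip\noindent\underline{\bf Fundamental characterization for $\ell_1$:}
\begin{equation}\label{eq:fund}
\boxed{\ \frac{1-\beta}{\alpha_w}\sqrt{\frac2\pi}\,
e^{-\left(\erfinv\frac{1-\alpha_w}{1-\beta}\right)^2}
=\sqrt2\,\erfinv\frac{1-\alpha_w}{1-\beta}.\ }
\end{equation}

The main results of \cite{Sto13}, Theorems 3 and 4 there, extend \eqref{eq:fund} to two programs that use prior information on $K$. Their proofs rest on Gordon's theorem and on the analyses in \cite{Sto09,Sto10,StoUp,StoMesh}. The corresponding large deviations are studied in \cite{Sto16}. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} gave a general approach to such thresholds through conic integral geometry; see \cite{Fli,DJRV} for its use with prior information, and \cite{KXAH} for an earlier analysis by polytope angles. Another approach analyzes iterative algorithms, and it extends \eqref{eq:fund} to many non-Gaussian matrices \cite{BLM,CZJDL}.

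Each of these routes passes through a substantial general theorem. Here we prove the two theorems of \cite{Sto13} directly, and \eqref{eq:fund} with them. The closest earlier arguments are the face-by-face proof of the kinematic formula by Amelunxen and Lotz \cite{AL} and the projection formula of D\'iaz, Junca, Rinc\'on and Velasco \cite{DJRV}.

Section \ref{sec:partial} contains the whole analysis and applies it to partially known support. Section \ref{sec:hidden} treats hidden support by changing one parameter. Sections \ref{sec:disc} and \ref{sec:conc} compare the proof with earlier ones and describe its scope.

\section{Partially known support}\label{sec:partial}

Given a set $\kappa\subset\{1,\dots,n\}$ of locations believed to be in the support, one can leave them out of the objective, as Vaswani and Lu \cite{VL} proposed:
\begin{equation}\label{eq:pl1}
\min\ \sum_{i\notin\kappa}|x_i|\quad\text{subject to}\quad Ax=y.
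\end{equation}
This is the \emph{partial} $\ell_1$ program when $\kappa\subset K$ and $|\kappa|=\eta k$. We analyze it for an arbitrary fixed $\kappa$, which takes no extra work.

Fix $K$ and a sign for each of its elements. We say that \eqref{eq:pl1} \emph{succeeds} if every $\xt$ with this support and these signs is the unique minimizer for $y=A\xt$. We say that it \emph{fails} if no such $\xt$ is even a minimizer. This is stronger than the notion of failure in \cite{Sto13}, which asks for one unrecovered vector.

As in \cite{Sto13}, $\ker A$ is uniformly distributed among the subspaces of dimension $n-m$. The feasible set is $\xt+\ker A$, so only the kernel matters, and we may take the entries of $A$ to be independent standard normals. After changing the signs of some columns, we may also take $\xt$ to be positive on $K$.

\subsection{Performance analysis of (\ref{eq:pl1})}\label{sec:anal}

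Split the penalized coordinates into $S=K\setminus\kappa$ and $Z=\{1,\dots,n\}\setminus(K\cup\kappa)$. Assume that $S\neq\emptyset$; the trivial case $S=\emptyset$ is in Remark 1. Let $\Sigma$ be the finite set of vectors whose entries are $0$ on $\kappa$, $1$ on $S$, and $\pm1$ on $Z$. Put
\[
\phi(w)=\sum_{i\in S}w_i+\sum_{i\in Z}|w_i|=\max_{\sigma\in\Sigma}\sigma^Tw,
\qquad C=\{w\in\R^n:\phi(w)\le0\}.
\]
The first lemma is the usual null-space condition.

\begin{lemma}\label{lem:null}
If $C\cap\ker A=\{0\}$, then \eqref{eq:pl1} succeeds. If $\phi(w)<0$ for some $w\in\ker A$, then it fails.
\end{lemma}

\begin{proof}
Passing from $\xt$ to $\xt+w$ changes the objective by at least $\phi(w)$, and by exactly $\phi(w)$ when $w$ is small. Since $\phi$ is positively homogeneous, both claims follow.
\end{proof}

For $w\in C$, let $I(w)=\{\sigma\in\Sigma:\sigma^Tw=0\}$ be the set of active constraints. Let $g\in\R^n$ be a standard Gaussian vector independent of $A$, and define
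\[
p=\text{the point of $C\cap\ker A$ nearest to $g$},\qquad
p_0=\text{the point of $C$ nearest to $g$},
\]
\[
D=\dim I(p_0)^\perp .
\]
Thus $D$ is the dimension of the smallest face of $C$ containing $p_0$, and it does not involve $A$. All constraints are linear, so the Karush--Kuhn--Tucker conditions are necessary and sufficient: a point $w\in C\cap\ker A$ equals $p$ if and only if
\begin{equation}\label{eq:kkt}
g-w-A^T\lambda\in\cone I(w)\quad\text{for some }\lambda\in\R^m.
\end{equation}
Here $\cone I$ is the set of nonnegative combinations of $I$, with $\cone\emptyset=\{0\}$. Likewise, $w\in C$ equals $p_0$ if and only if $g-w\in\cone I(w)$.

The next lemma removes $A$ from the problem. The reason is that $p$ and $p_0$ are equally likely to land inside any given face of dimension greater than $m$.

\begin{lemma}\label{lem:main}
Program \eqref{eq:pl1} succeeds with probability at least $1-2\PP(D>m)$, and fails with probability at least $\PP(D>m)$.
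\end{lemma}

\begin{proof}
Fix $I\subset\Sigma$, and put $L=I^\perp$ and $F=\{w\in C:I(w)=I\}$. The sets $F\subset L$ and $\cone I\subset L^\perp$ are invariant under positive scaling. In orthonormal coordinates adapted to $L\oplus L^\perp$, write $g=(g_1,g_2)$ and $A=(A_1\ A_2)$. These four blocks are independent and standard Gaussian.

If $\dim L\le m$, then almost surely $A_1$ is injective, so $p\in F$ forces $p=0$.

If $\dim L>m$, then almost surely $A_1$ has rank $m$, so the equations
\[
g_1=w+A_1^T\lambda,\qquad A_1w=0
\]
have a unique solution $(w,\lambda)\in L\times\R^m$. It depends only on $(g_1,A_1)$. Splitting \eqref{eq:kkt} along $L$ and $L^\perp$ gives
\[
p\in F\quad\Longleftrightarrow\quad w\in F\ \text{ and }\ g_2-A_2^T\lambda\in\cone I,
\]
and in that case $p=w$. The vector $w$ is the orthogonal projection of $g_1$ onto $\ker A_1\ne\{0\}$. It is almost surely nonzero and its law is invariant under the orthogonal group of $L$, so its direction is uniform, like that of $g_1$. Given $(g_1,A_1)$, the vector $g_2-A_2^T\lambda$ has the law of $\sqrt{1+\|\lambda\|_2^2}\;g_2$, and the scalar factor does not affect membership in a cone. Therefore
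\begin{equation}\label{eq:face}
\PP(p\in F)=\PP(g_1\in F)\,\PP(g_2\in\cone I)=\PP(p_0\in F).
\end{equation}
The sets $F$ partition $C$. Summing \eqref{eq:face} over all $I$ with $\dim I^\perp>m$ gives
\begin{equation}\label{eq:key}
\PP(p\ne0)=\PP(D>m).
\end{equation}

\emph{Success.} Condition on $A$, and suppose that $C\cap\ker A$ contains some $v\ne0$. With probability $1/2$ we have $g^Tv>0$. A small positive multiple of $v$ is then closer to $g$ than $0$ is, so $p\neq0$. Hence $\PP(C\cap\ker A\ne\{0\})\le2\PP(p\ne0)$. Apply \eqref{eq:key} and Lemma \ref{lem:null}.

\emph{Failure.} We saw that, almost surely on the event $p\ne0$, the matrix $A$ maps $I(p)^\perp$ onto $\R^m$. Take a coordinate vector $e_j$ with $j\in S$, and choose $b\in I(p)^\perp$ with $Ab=Ae_j$. For small $\delta>0$, the vector $v=p+\delta(b-e_j)\in\ker A$ satisfies $\sigma^Tv=-\delta$ for $\sigma\in I(p)$, and $\sigma^Tv<0$ for all other $\sigma\in\Sigma$. So $\phi(v)<0$. Again apply \eqref{eq:key} and Lemma \ref{lem:null}.
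\end{proof}

It remains to locate $D$. For $u\ge0$ consider two sums of independent variables,
\[
H(u)=\sum_{i\in S}(g_i-u)+\sum_{i\in Z}(|g_i|-u)_+,
\qquad N(u)=\#\{i\in Z:|g_i|\le u\}.
\]

\begin{lemma}\label{lem:count}
Let $u>0$. Almost surely, $H(u)>0$ implies $D\le n-1-N(u)$, and $H(u)<0$ implies $D\ge n-1-N(u)$.
\end{lemma}

\begin{proof}
The function $H$ is continuous and decreases strictly to $-\infty$, and $H(0)=\phi(g)\neq0$ almost surely. If $H(0)<0$, then $p_0=g$, $D=n$ and $H(u)<0$, so the claim holds. Otherwise $H$ has a unique zero $\tau>0$. Define
\[
w_i=g_i\ \ (i\in\kappa),\qquad w_i=g_i-\tau\ \ (i\in S),\qquad
w_i=\sign(g_i)(|g_i|-\tau)_+\ \ (i\in Z).
\]
Then $\phi(w)=H(\tau)=0$. So $w\in C$, and $I(w)$ consists of those $\sigma\in\Sigma$ with $\sigma_i=\sign(g_i)$ for every $i\in Z$ such that $|g_i|>\tau$. These vectors are the vertices of a cube of dimension $N(\tau)$. The cube contains $(g-w)/\tau$, whose free coordinates are $g_i/\tau\in[-1,1]$. Hence $g-w\in\cone I(w)$, that is, $w=p_0$. For $j\in S$ the cube lies in the hyperplane $\{\sigma_j=1\}$, so its linear span has dimension $N(\tau)+1$. Thus
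\begin{equation}\label{eq:D}
D=n-1-N(\tau).
\end{equation}
The claim follows because $H$ is decreasing and $N$ is nondecreasing.
\end{proof}

Now let $|S|=sn$ and $|Z|=zn$, with constants $s>0$ and $z\ge0$. With $\gamma$ a standard normal variable, set
\begin{align}
a(u)&=1-\EE N(u)/n=1-z\erf(u/\sqrt2),\label{eq:a}\\
h(u)&=\EE H(u)/n=z\,\EE(|\gamma|-u)_+-su
=z\sqrt{2/\pi}\,e^{-u^2/2}-u\bigl(s+z-z\erf(u/\sqrt2)\bigr).\label{eq:h}
\end{align}
The function $h$ is continuous and decreases strictly from $h(0)\ge0$ to $-\infty$. Let $t\geq 0$ be its unique zero.

\begin{theorem}[Any fixed set $\kappa$]\label{thm:gen}
If $\alpha>a(t)$, then \eqref{eq:pl1} succeeds with overwhelming probability. If $\alpha<a(t)$, then it fails with overwhelming probability.
\end{theorem}

\begin{proof}
For fixed $u$, each of the sums defining $H(u)$ and $N(u)$ has independent, identically distributed terms with a finite moment generating function. By the Chernoff bound, for each $\epsilon>0$, with overwhelming probability $H(u)/n$ and $1-N(u)/n$ are within $\epsilon$ of $h(u)$ and $a(u)$.

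Suppose that $\alpha>a(t)$. Then $t>0$, since $a(0)=1$. Choose $u\in(0,t)$ with $a(u)<\alpha$. As $h(u)>0$, with overwhelming probability $H(u)>0$ and $n-1-N(u)<m$, and then $D<m$ by Lemma \ref{lem:count}.

Suppose that $\alpha<a(t)$. Choose $u>t$ with $a(u)>\alpha$. As $h(u)<0$, with overwhelming probability $H(u)<0$ and $n-1-N(u)>m$, and then $D>m$.

In both cases Lemma \ref{lem:main} finishes the proof.
\end{proof}

The analysis is complete, and we only have to write $a(t)$ in the notation of \cite{Sto13}. Let $s=(1-\eta)\beta$ with $0\le\eta<1$, and let $z>0$. For $\beta<\theta\le\beta+z$ put
\[
q=\frac{\beta+z-\theta}{z},\qquad u=\sqrt2\,\erfinv q,\qquad
G=z\sqrt{2/\pi}\,e^{-u^2/2}.
\]
In both theorems of \cite{Sto13}, one first solves
\begin{equation}\label{eq:theta}
\frac{G}{\theta-\eta\beta}=u
\end{equation}
for $\theta$, and then compares $\alpha$ with
\begin{equation}\label{eq:Psi}
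\Psi(z)=\frac{z}{\sqrt{2\pi}}\left(\sqrt{2\pi}+2ue^{-u^2/2}-\sqrt{2\pi}\,q\right)
+1-z-\frac{G^2}{\theta-\eta\beta}.
\end{equation}
The map $\theta\mapsto u$ is a bijection onto $[0,\infty)$, and $\theta-\eta\beta=s+z-zq$. By \eqref{eq:h}, equation \eqref{eq:theta} says that $h(u)=0$. It therefore has exactly one solution, at which $u=t$ and
\begin{equation}\label{eq:same}
\Psi(z)=1-zq+uG-\frac{G^2}{\theta-\eta\beta}=1-zq=a(t).
\end{equation}

\begin{theorem}[Partially known support; {\cite[Theorem 3]{Sto13}}]\label{thm:partial}
Let $\ker A$ be uniformly distributed, and fix the support $K$ and the signs of $\xt$. Let $\kappa\subset K$ be a fixed set of size $\eta k$, where $0\le\eta<1$ and $0<\beta<1$. Put $\alpha_w^{(p)}=\Psi(1-\beta)$.
\begin{enumerate}
\item If $\alpha>\alpha_w^{(p)}$, then \eqref{eq:pl1} succeeds with overwhelming probability.
\item If $\alpha<\alpha_w^{(p)}$, then \eqref{eq:pl1} fails with overwhelming probability.
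\end{enumerate}
\end{theorem}

\begin{proof}
Here $s=(1-\eta)\beta$ and $z=1-\beta$. Apply Theorem \ref{thm:gen} and \eqref{eq:same}.
\end{proof}

Since $s+z=1-|\kappa|/n$, the solution of \eqref{eq:theta} satisfies
\begin{equation}\label{eq:subst}
q=\frac{1-a(t)}{z},\qquad \theta-\eta\beta=a(t)-\frac{|\kappa|}{n}.
\end{equation}
Substitution in \eqref{eq:theta} gives the following equation, which is \eqref{eq:fund} when $\eta=0$.

\medskip\noindent\underline{\bf Fundamental characterization for partial $\ell_1$:}
\begin{equation}
\boxed{\ \frac{1-\beta}{\alpha_w^{(p)}-\eta\beta}\sqrt{\frac2\pi}\,
e^{-\left(\erfinv\frac{1-\alpha_w^{(p)}}{1-\beta}\right)^2}
=\sqrt2\,\erfinv\frac{1-\alpha_w^{(p)}}{1-\beta}.\ }
\end{equation}

\noindent{\bf Remark 1 (Endpoints).} Formulas \eqref{eq:theta} and \eqref{eq:Psi} degenerate when $z=0$ or $\eta=1$. If $z=0$ and $s>0$, Theorem \ref{thm:gen} gives the threshold $1$. If $S=\emptyset$, the minimizers of \eqref{eq:pl1} are the solutions of $Ax=y$ supported in $\kappa$. Almost surely, $\xt$ is the only one if $m\ge|\kappa|$, and is one of infinitely many otherwise. So for $\eta=1$, where $\kappa=K$, the threshold for unique recovery is $\beta$.

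\medskip\noindent{\bf Remark 2 (The sparsest solution).} Above the threshold $m>k$, because $a(t)\ge1-z\ge\beta$. A fixed $\xt$ is then almost surely the unique sparsest solution, so \eqref{eq:pl1} also solves the $\ell_0$ problem. Indeed, the columns of $A$ indexed by $K$ are almost surely independent. Any other set $T$ of size at most $k$ misses some $j\in K$. Conditioning on all columns but the $j$th shows that $A\xt$ almost surely avoids the span of the columns indexed by $T$.

\medskip\noindent{\bf Remark 3.} As printed, the failure statement of \cite[Theorem 3]{Sto13} refers to the standard program \eqref{eq:l1}. The partial program is meant; see the restatement in \cite[Theorem 1]{Sto16}. The printed version follows too: replacing $\kappa\subset K$ by $\emptyset$ keeps $z$ and does not decrease $s$, so it does not increase $t$ or decrease $a(t)$.

\section{\emph{Hidden} partially known support}\label{sec:hidden}

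An estimate of the support may contain wrong locations. In the hidden model of \cite{Sto13}, the set $\kappa$ has $k$ elements, of which $\eta k$ belong to $K$, and one is not told which. With such a $\kappa$, \eqref{eq:pl1} is called the \emph{hidden} partial $\ell_1$ program.

\subsection{Performance analysis of (\ref{eq:pl1}) with hidden support}

The lemmas and Theorem \ref{thm:gen} did not assume $\kappa\subset K$. The only change is that the $(1-\eta)k$ wrong locations are removed from $Z$.

\begin{theorem}[Hidden partially known support; {\cite[Theorem 4]{Sto13}}]\label{thm:hidden}
Let $\ker A$ be uniformly distributed, and fix the support $K$ and the signs of $\xt$. Let $\kappa$ be a fixed set with $|\kappa|=k$ and $|\kappa\cap K|=\eta k$, where $0\le\eta<1$ and $0<(2-\eta)\beta<1$. Put $\alpha_w^{(h)}=\Psi(1-2\beta+\eta\beta)$.
\begin{enumerate}
\item If $\alpha>\alpha_w^{(h)}$, then \eqref{eq:pl1} succeeds with overwhelming probability.
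\item If $\alpha<\alpha_w^{(h)}$, then \eqref{eq:pl1} fails with overwhelming probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $|K\setminus\kappa|=(1-\eta)k$ and $|K\cup\kappa|=(2-\eta)k$, so $s=(1-\eta)\beta$ and $z=1-2\beta+\eta\beta$. Apply Theorem \ref{thm:gen} and \eqref{eq:same}.
\end{proof}

Remark 1 covers the remaining cases $\eta=1$ and $(2-\eta)\beta=1$, and Remark 2 applies unchanged. Using \eqref{eq:subst} with $|\kappa|/n=\beta$ gives the second characterization of \cite{Sto13}.

\medskip\noindent\underline{\bf Fundamental characterization for hidden partial $\ell_1$:}
\begin{equation}
\boxed{\ \frac{1-2\beta+\eta\beta}{\alpha_w^{(h)}-\beta}\sqrt{\frac2\pi}\,
e^{-\left(\erfinv\frac{1-\alpha_w^{(h)}}{1-2\beta+\eta\beta}\right)^2}
=\sqrt2\,\erfinv\frac{1-\alpha_w^{(h)}}{1-2\beta+\eta\beta}.\ }
\end{equation}

\section{Discussion}\label{sec:disc}

The thresholds are Stojnic's, and several of the intermediate statements are also known. The law of $D$ is the sequence of conic intrinsic volumes of $C$. Identity \eqref{eq:face} is a face-by-face form of the kinematic formula for a cone and a subspace. Amelunxen and Lotz \cite[Section 5]{AL} prove that formula for two polyhedral cones by decomposing into faces and averaging over subgroups of rotations; see also \cite{Sch}. Our proof of \eqref{eq:face} follows the same plan, but the independence of the Gaussian blocks does the averaging in one step. Solving for a multiplier on one block and testing it on an independent block is familiar from primal--dual witness arguments \cite{Wai}. The bounds $\PP(D>m)\le\PP(C\cap\ker A\neq\{0\})\le2\PP(D>m)$ also follow from the Crofton formula and the interlacing inequality in \cite{ALMT}. Finally, a formula equivalent to \eqref{eq:D}, for weighted $\ell_1$ norms with positive weights, is in \cite[Theorem 3.4]{DJRV}, where it is used for Monte Carlo estimation. The same projection is studied in \cite[Section 4.2]{GNP}.

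The contribution of this paper is the direct route through these statements. It can be compared with the two shortest earlier routes that we know.

\emph{Gaussian comparison} \cite{Sto09,StoUp,StoMesh} (see also \cite[Remark 2.9]{ALMT}) needs Gordon's comparison theorem, Gaussian concentration, and an estimate of a Gaussian width. Failure then needs a duality argument and a second estimate. Here the single identity \eqref{eq:key} gives both directions, and no width is computed.

\emph{Integral geometry} \cite{ALMT}, even with the elementary foundations of \cite{AL}, first combines the kinematic formula with the Gauss--Bonnet relation to obtain the Crofton formula. It then uses the Steiner formula to prove that intrinsic volumes concentrate at the statistical dimension, and finally bounds that dimension from both sides. Here the fact that $g^Tv>0$ with probability $1/2$ replaces Gauss--Bonnet and Crofton, at the cost of a harmless factor of two. Lemma \ref{lem:count} replaces all the later steps, since it reduces $D$ to a binomial count.

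The proof also explains the form of the answer. Both earlier routes measure the length of $p_0$, which leads to second-moment expressions such as \eqref{eq:Psi}. Counting coordinates gives the simpler expression $a(t)$ at once. The threshold is the limiting fraction of nonzero coordinates of $p_0$, and the fundamental characterization says that the soft-thresholded vector meets the constraint $\phi=0$ on average.

\section{Conclusion}\label{sec:conc}

We proved the exact weak thresholds of standard, partial and hidden partial $\ell_1$ optimization by one argument, with overwhelming probability on both sides. Theorem \ref{thm:gen} allows a support estimate of any size, and Lemmas \ref{lem:main} and \ref{lem:count} hold in every finite dimension. Like the theorems of \cite{Sto13}, the argument requires a uniformly distributed null space and a set $\kappa$ chosen independently of it. It does not address other matrix ensembles, or support estimates computed from the same measurements.

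\end{document}
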